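# Low-Rank Graph Quilting at Growing Rank: Entrywise Error Bounds and the Optimal Sample Size for Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph Quilting asks for a Gaussian graphical model on $p$ variables that are recorded only in $K$ overlapping blocks, with $n$ samples per block. For a covariance equal to a rank-$r$ matrix plus a known multiple of the identity, Chang, Zheng and Allen (2022) bounded the entrywise error of completion by block singular value decomposition. Relative to the largest low-rank entry, their bound is at least of order $r^{(K+1)/2}/\sqrt n$. We give a polynomial-time estimator with a smaller bound, under weaker assumptions, for every block pattern they allow. For chains and trees of blocks, with signal and noise of constant order, its error is $O(e^{CKr/n}\sqrt{K\log(p)/n})$. We prove a minimax lower bound of the same form. The exponential factor is therefore unavoidable, but it disappears once $n\gtrsim Kr$. For long chains, the sample size needed for error $\varepsilon$ is $Kr/\log(1+\varepsilon^2r/\log p)$ up to universal constants. We also treat an unknown noise variance and derive graph selection consistency.

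## 1 Introduction

Large neuronal populations are often imaged in overlapping layers, so that many pairs of neurons are never recorded together. Vinci et al. (2019) named the resulting graph estimation problem Graph Quilting. Chang et al. (2022) approach it by completing a spiked covariance matrix and then applying the graphical Lasso. The second step needs an entrywise error bound for the first. Their main theorem supplies one for BSVDgq, a method based on the sequential alignment algorithm of Bishop and Yu (2014).

That bound contains a factor $\xi^{K-1}$ with $\xi\ge2\sqrt r$, together with further powers of the rank and the effective rank. It also assumes a known noise variance. The dependence on the rank matters, because in this model a graph of bounded degree without isolated nodes has $r$ of order $p$ (Proposition 1). For such graphs the existing guarantee requires at least of order $p^{K+1}$ samples.

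Several other works study completion from blocks. Cai et al. (2016) recover one missing submatrix by a Schur complement method. Zhou et al. (2021) align randomly sampled blocks in pairs, and Vinci (2024) fits a factor model to overlapping data sets. The closest later result is that of Zheng and Tang (2024), who obtain entrywise bounds with polynomial dependence on the length of a chain. Their blocks carry independent entrywise noise, rather than the sampling error of a covariance matrix. They assume bounded coherence and condition number, and their bounds do not track the rank. Zheng et al. (2026) align all blocks jointly, analyze the alignment at ranks one and two, and prove detection lower bounds at rank one. These results do not determine how the rank and the number of blocks interact.

We determine this interaction for chains. We introduce an estimator whose guarantee improves that of BSVDgq for all block patterns (Theorem 1). For chains and trees, its error bound is free of the rank when $n\gtrsim Kr$ and grows exponentially in $Kr/n$ below that level (Theorem 2). The noise variance can be estimated at no cost off the diagonal (Theorem 3). Finally, no estimator can avoid the exponential growth (Theorem 4), and the two bounds together give the sample complexity (Corollary 2).

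The method uses several known devices. Adding and subtracting Gaussian noise to obtain independent copies is often called data fission (Leiner et al., 2021). Removing bias by adding imaginary noise is due to Stefanski (1989). Our variance estimate uses the eigenvalue correction of Lawley (1956). Variance that grows geometrically with the degree of an unbiased multilinear estimator appears in Kong and Valiant (2018). The lower bound uses a strong data processing inequality of Klartag and Ordentlich (2024).

Section 2 presents the model, the method and the results, and Section 3 discusses their limits. All proofs are in the Supporting Information.

## 2 Low-Rank Graph Quilting at Growing Rank

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_{\max}$ for the largest absolute entry, and $\lambda_j(\cdot)$ for the $j$th largest eigenvalue. The matrix $A_V$ consists of the rows of $A$ indexed by $V$. The transpose $A^\top$ never includes complex conjugation. A standard Gaussian matrix has independent $\mathcal N(0,1)$ entries.

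The covariance is
$$\Sigma^*=L^*+\sigma^2I,\qquad L^*=HH^\top,\qquad H\in\mathbb R^{p\times r},\quad\sigma>0,$$
and $h_j^\top$ is row $j$ of $H$. The blocks $V_1,\dots,V_K$ cover $\{1,\dots,p\}$ and have sizes $p_k$, where $K,p\ge2$. For each block we independently observe at least $n$ samples from $\mathcal N(0,\Sigma^*_{V_k,V_k})$. Put $J_1=V_1$ and $J_k=V_k\cap(V_1\cup\dots\cup V_{k-1})$ for $k\ge2$, and define
$$\gamma_k=\lambda_r(L^*_{J_k,J_k}),\qquad \nu_k=\frac{\sigma^2}{\gamma_k},\qquad \bar\nu_k=\frac{\sigma^2}{\lambda_r(L^*_{V_k,V_k})},\qquad \ell_k=\|L^*_{V_k,V_k}\|_{\max}.$$
Let $\ell$ be any upper bound on $\|L^*\|_{\max}$. Taking a trace gives
$$r\gamma_k\le|J_k|\,\ell_k.\tag{1}$$

For comparison we recall Theorem C.1 of Chang et al. (2022), the detailed form of their Theorem 2. Let $\tau_k$ be the effective rank of $\Sigma^*_{V_k,V_k}$, that is, its trace divided by its norm. Let $\mu_k$ be the coherence of the column space of $H_{V_k}$, that is, $p_k/r$ times its largest leverage score. Set
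$$\xi=\max_{k\ge2}\ \frac{2}{\gamma_k}\sqrt{|J_k|\,\ell_k\,\lambda_1(L^*_{J_k,J_k})},$$
so that $\xi\ge2\sqrt r$ by (1). Their result is that, with probability at least $1-C\sum_kp_k^{-c}$, the entrywise error of BSVDgq is at most
$$C\|L^*\|_{\max}\,\frac{\xi^K}{\xi-1}\max_k\sqrt{\frac{(r+\tau_k/\mu_k)(\tau_k\vee\log p_k)}{n}}.\tag{2}$$
They assume the following:

- (C.2) $\lambda_1(L^*_{V_k,V_k})\vee\sigma^2\lesssim\lambda_r(L^*_{V_k,V_k})$.
- (C.3) Each of $\mu_k$, $p_k$ and $\lambda_1(L^*_{V_k,V_k})$ is comparable across blocks.
- (C.4) $n$ is large enough that (2) is at most a small constant times $\|L^*\|_{\max}$.

### 2.1 The Rank of a Sparse Graph

Let $\Theta^*=\Sigma^{*-1}$, and let $d$ be the largest number of nonzero entries in a row of $\Theta^*$.

**Proposition 1.** *If the graph of $\Theta^*$ has $p_0$ non-isolated nodes, then $r\ge p_0/d$.*

A theory for fixed rank therefore covers only graphs with hubs or with few connected nodes. We allow $r$ to be as large as the overlaps permit.

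### 2.2 Debiased Block Regression (DBRgq)

In each block we regress the loadings of all nodes on those of the overlap, and we compose the resulting linear maps. Noise in the regressors would ordinarily bias each map. We add imaginary noise of matching variance, which makes the total noise circularly symmetric. The regression is a holomorphic function of this noise, so the mean value property removes the bias.

**Algorithm 1 (DBRgq).**

*Input:* the data; the rank $r$; a noise level $s$; and, for each $k\ge2$ and $i\in J_k$, an earlier block $\pi(k,i)<k$ that contains $i$. Split each block's samples into five folds of $N=\lfloor n/5\rfloor$ rows.

1. For each $k$, let $X\in\mathbb R^{N\times p_k}$ be the first fold. Draw standard Gaussian matrices $E'\in\mathbb R^{N\times p_k}$ and $E''\in\mathbb R^{p_k\times r}$. Let $U\in\mathbb R^{N\times r}$ hold the top $r$ left singular vectors of $X+sE'$. Set
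$$G=(X-sE')^\top U+\mathrm i\sqrt2\,sE'',\qquad T_k=G\,(G_{J_k}^\top G_{J_k})^{-1}G_{J_k}^\top,$$
with $T_k=0$ if the inverse does not exist.
2. Set $P_1=T_1$. For $k=2,\dots,K$, set $P_k=T_k\bar P_k$, where row $i\in J_k$ of $\bar P_k$ is row $i$ of $P_{\pi(k,i)}$. Form $P\in\mathbb C^{p\times p_1}$ by taking row $j$ from $P_{k(j)}$, where $k(j)$ is the first block containing $j$.
3. Repeat steps 1 and 2 with the second folds and fresh noise to obtain $P'$.
4. Let $S=X^\top X/N$ for the third fold $X$ of block 1. Let $\widetilde L$ be the symmetric part of $\operatorname{Re}[P(S-s^2I)P'^\top]$.

*Output:* $\widetilde\Sigma=\widetilde L+s^2I$.

When $\sigma$ is known we take $s=\sigma$. Otherwise we use the last two folds. In block $k$, project the fifth fold onto the top $r+1$ right singular vectors of the fourth. Let $l_1\ge\dots\ge l_{r+1}$ be the eigenvalues of the uncentered sample covariance of the projected data. We take $s=\widehat\sigma$, where
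$$\widehat\sigma^2=\frac1K\sum_{k=1}^K\widehat\sigma_k^2,\qquad \widehat\sigma_k^2=l_{r+1}\Big(1-\frac1N\sum_{i=1}^r\frac{l_i}{l_i-l_{r+1}}\Big)^{-1}.\tag{3}$$

### 2.3 Theoretical Guarantees

Fix $q\ge\log(Kp)$. The constants $c,C,C_0$ depend only on the constant $\kappa$ below, and $C_0$ is sufficiently large.

**Assumption 1 (Approximate low-rankness).** For some $\kappa\ge1$ and all $k$, $\gamma_k>0$ and $\bar\nu_k\le\kappa$.

**Assumption 2 (Sample size within a block).** For all $k$, $n\ge C_0\{r+q+p_k\bar\nu_k+(|J_k|+q)\nu_k\}$.

We impose no bound on coherence or condition numbers, and the blocks need not be comparable. Define
$$\chi=\max_{k\ge2}\sqrt{\lambda_1(L^*_{V_k,V_k})/\gamma_k},\qquad\beta=\min\{3\xi/4,\ 2\chi\}.$$

**Theorem 1 (Arbitrary block patterns).** *Suppose that Assumptions 1 and 2 hold and $n\ge C_0(r+q)\beta^{2(K-1)}\sigma^2/\min_k\ell_k$. With probability at least $1-e^{-q}$, Algorithm 1 with $s=\sigma$ satisfies*
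$$\|\widetilde\Sigma-\Sigma^*\|_{\max}\le C\sqrt{\frac{\ell\,(\ell+\beta^{2(K-1)}\sigma^2)\,q}{n}}.$$

**Remark 1 (Comparison with BSVDgq).** Take $\ell=\|L^*\|_{\max}$ and $q=\log(Kp)$. Conditions (C.2)–(C.4), with a suitable constant in (C.4), imply the hypotheses of Theorem 1. Our bound is then smaller than (2) by a factor of at least
$$c\,(\xi/\beta)^{K-1}\sqrt{r(\tau_1\vee\log p_1)/q}\ \gtrsim\ \sqrt r\,(5/4)^K.$$
Section A verifies both claims. If the blocks are well conditioned and each overlap carries a fixed share of the signal, then $\beta=O(1)$, whereas $\xi\ge2\sqrt r$.

We call the pattern a *tree* if each $J_k$ with $k\ge2$ lies in a single earlier block $V_{\pi(k)}$. Sequential imaging layers are the case $\pi(k)=k-1$. For a tree we run Algorithm 1 with $\pi(k,i)=\pi(k)$, and we define
$$\rho=\max_k\,\big(\nu_k+\nu_{\pi(k)}+\nu_{\pi(\pi(k))}+\dots+\nu_1\big)\le K\max_k\nu_k.$$

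**Theorem 2 (Chains and trees).** *Suppose that the pattern is a tree, Assumptions 1 and 2 hold, and $n\ge C_0\,q(\rho+\sigma^2/\ell)$. With probability at least $1-e^{-q}$, Algorithm 1 with $s=\sigma$ satisfies*
$$\|\widetilde\Sigma-\Sigma^*\|_{\max}\le C\sqrt{\frac{\ell\,\big(\ell+\sigma^2+\ell\rho\,e^{Cr\rho/n}\big)\,q}{n}}.$$

**Remark 2 (Rank and number of blocks).** If $\ell$, $\sigma^2$ and the $\nu_k$ are of constant order and $n\gtrsim Kr$, the error is $O(\sqrt{Kq/n})$ at every rank. The theorem also covers $n\ll Kr$. In that range our bound on the error of an estimated loading vector exceeds the length of the vector. The inner products can still be accurate, because this error is centered and small in every fixed direction.

**Theorem 3 (Unknown noise variance).** *In the setting of Theorem 1 or Theorem 2, suppose also that $p_k>r$ and $n\ge C_0(p_k+Kq)$ for all $k$. Run Algorithm 1 with $s=\widehat\sigma$. With probability at least $1-e^{-q}$, the bound of that theorem holds for $\|\widetilde L-L^*\|_{\max}$, and $|\widehat\sigma^2-\sigma^2|\le C\sigma^2\sqrt{q/(nK)}$.*

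We now turn to graph selection. Let $\mathcal S$ be the support of $\Theta^*$, including the diagonal, and let $\Gamma^*=\Sigma^*\otimes\Sigma^*$. Let $\kappa_\Sigma$ and $\kappa_\Gamma$ be the largest absolute row sums of $\Sigma^*$ and $(\Gamma^*_{\mathcal S,\mathcal S})^{-1}$. Let $\theta_{\min}$ be the smallest nonzero $|\Theta^*_{ij}|$. Assume the incoherence condition
$$\max_{e\notin\mathcal S}\|\Gamma^*_{e,\mathcal S}(\Gamma^*_{\mathcal S,\mathcal S})^{-1}\|_1\le1-\alpha\quad\text{for some }\alpha\in(0,1],$$
and put
$$\delta_*=c\min\Big\{\frac{\alpha^2}{d\kappa_\Sigma\kappa_\Gamma},\ \frac{\alpha^2}{d\kappa_\Sigma^3\kappa_\Gamma^2},\ \frac{\alpha\theta_{\min}}{\kappa_\Gamma}\Big\}.$$
The graphical Lasso with penalty $8\delta_*/\alpha$ then recovers $\mathcal S$ from any positive semidefinite input within $\delta_*$ of $\Sigma^*$ in max norm. This is the deterministic part of Theorems 1 and 2 of Ravikumar et al. (2011); see also Proposition C.1 of Chang et al. (2022).

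**Corollary 1 (Graph selection).** *Assume the incoherence condition, the hypotheses of Theorem 2, and*
$$n\ge r\rho+C\ell(\ell+\sigma^2+\ell\rho)\,q/\delta_*^2.$$
*Apply the graphical Lasso with penalty $8\delta_*/\alpha$ to a positive semidefinite matrix nearest to $\widetilde\Sigma$ in max norm. It recovers the edge set exactly with probability at least $1-e^{-q}$.*

When $\alpha^{-1}$, $\kappa_\Sigma$, $\kappa_\Gamma$ and the $\nu_k$ are bounded, it suffices that
$$n\gtrsim\max_kp_k+Kr+K(d^2+\theta_{\min}^{-2})\log(Kp).$$
By contrast, (C.4) alone requires $n\gtrsim r^{K+1}$.

### 2.4 Lower Bound and Sample Complexity

Let $m$ be a multiple of $r$. Divide $p=(K+1)m$ nodes into groups $A_0,\dots,A_K$ of size $m$, and observe $n$ samples from each block $V_k=A_{k-1}\cup A_k$. Fix $\sigma$ and $\ell$. Let $\mathcal P$ be the class of rank-$r$ models in which $\|L^*\|_{\max}\le\ell$ and the top $r$ eigenvalues of every $L^*_{A_k,A_k}$ lie in $[m\ell/(2r),\,m\ell/r]$. With $\nu=r\sigma^2/(m\ell)$, every member of $\mathcal P$ has $\bar\nu_k\le\nu$, $\nu_k\asymp\nu$ and $\rho\asymp K\nu$. All constants in this subsection are universal.

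**Theorem 4 (Minimax lower bound).** *Suppose that $K\ge3$, $r\ge C\vee\log m$ and $n\ge r(1+\nu)$. For every estimator $\widehat\Sigma$, even one that knows $\sigma$, there is a model in $\mathcal P$ under which, with probability at least $1/2$,*
$$\|\widehat\Sigma-\Sigma^*\|_{\max}\ge c\min\Bigg\{\ell,\ \sqrt{\frac{\ell\,\big(\sigma^2+\ell K\nu\,e^{cKr\nu/n}\big)\log m}{n}}\Bigg\}.$$

The trivial estimator $\sigma^2I$ has error at most $\ell$. When $\ell\le\sigma^2$ and $\log p\asymp\log m$, the remaining term matches Theorem 2 apart from the leading constant and the constant in the exponent. Neither constant affects the order of the required sample size.

Let $n^*(\varepsilon)$ be the least $n$ for which some estimator has error at most $\varepsilon\ell$ with probability at least $2/3$, throughout $\mathcal P$.

**Corollary 2 (Sample complexity).** *Suppose that $r\ge C\vee\log m$, $1\le\sigma^2/\ell\le m/r$ and $C(m/r)\log r\le K\le m^2$. Then, for all $0<\varepsilon\le c$,*
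$$n^*(\varepsilon)\asymp\frac{Kr\nu}{\log\big(1+\varepsilon^2r/\log p\big)},$$
*and DBRgq attains this order.*

For $\varepsilon\lesssim\sqrt{\log(p)/r}$ this is $K\nu\log(p)/\varepsilon^2$, the usual inverse square law. For larger $\varepsilon$, the sample size depends only logarithmically on the accuracy. For example, if $m=r$, $\sigma^2=\ell$ and $\varepsilon$ is fixed, then $n^*\asymp p/\log p$.

## 3 Discussion

Along a chain, the cost of completion is governed by the ratio $Kr/n$. When this ratio is bounded, errors add in variance and the rank does not enter the rate. When it is large, information about distant pairs is lost at an exponential rate, whatever the estimator.

Our upper bounds concern a new randomized estimator that uses the raw samples, and they do not show that BSVDgq attains the same rates. The lower bound is for chains, and we do not claim that Theorem 1 is sharp for general patterns. The constant in the exponent is not determined. Theorem 3 requires $n\gtrsim p_k$, which Theorems 1 and 2 do not. Finally, we assume a known rank and Gaussian noise of common variance. Unknown node-specific variances are a natural next case.

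# Supporting Information

## A Detailed Comparison with BSVDgq

We verify Remark 1. Under (C.2) and (C.3),
$$\ell_k\asymp\mu_kr\lambda_r(L^*_{V_k,V_k})/p_k\asymp\ell,\qquad\tau_k\asymp r+p_k\bar\nu_k\asymp\tau_1.$$
Since $\mu_k\ge1$, it follows that $r+\tau_k/\mu_k\asymp r(1+\sigma^2/\ell)$. Write $\bar\tau=\tau_1\vee\log p_1$. Then (2) has order $\xi^{K-1}\sqrt{r\bar\tau\,\ell(\ell+\sigma^2)/n}$, and (C.4) reads
$$n\gtrsim\xi^{2(K-1)}\,r\bar\tau\,(1+\sigma^2/\ell).$$
We have $q\lesssim\bar\tau+\log K$, $\xi\ge2$ and $\beta\le3\xi/4$. Hence both $q\xi^2$ and $(r+q)\beta^{2(K-1)}$ are $O(\xi^{2(K-1)}r\bar\tau)$. Also $|J_k|\nu_k\le\xi^2\sigma^2/\ell_k$ for $k\ge2$, and $\nu_1=\bar\nu_1$. These facts give all the hypotheses of Theorem 1. Dividing the two error bounds gives the stated factor.

## B Proofs for Theoretical Guarantees

An event holds *with high probability* (w.h.p.) if it fails with probability at most $e^{-Aq}$, where $A$ is a large absolute constant. We intersect $O((Kp)^2)=O(e^{2q})$ such events, so the total failure probability is at most $e^{-q}$.

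We use Gaussian concentration, Bernstein's inequality and the usual singular value bounds (Vershynin, 2018). In particular, for $a\ge b$, the singular values of an $a\times b$ standard Gaussian matrix are w.h.p. within $\sqrt b+C\sqrt q$ of $\sqrt a$.

### B.1 Proofs of the Main Results

**Proof of Proposition 1.** We have $\Theta^*=\sigma^{-2}I-L_0$, where $L_0=\sigma^{-2}H(\sigma^2I+H^\top H)^{-1}H^\top$ is positive semidefinite of rank $r$. A non-isolated node has a nonzero row in $L_0$, and hence a positive diagonal entry. All degrees are below $d$, so these nodes contain an independent set of size at least $p_0/d$. On that set $L_0$ is diagonal and invertible. ∎

**Proof of Theorems 1 and 2.**

*Controlling one block.* Fix a block and one of its first two folds, and drop the index $k$. Write $X=FH_V^\top+\sigma E$ with $F$ and $E$ independent standard Gaussian matrices. Put $Z^\pm=\sigma E\pm sE'$ and $M=F^\top U$.

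**Lemma B.1.** *If $s^2\le2\sigma^2$, then w.h.p. $\|M^{-1}\|\le C/\sqrt n$.*

Fix $\omega=C\sigma/\sqrt n$ so that $\|\sqrt2sM^{-1}\|\le\omega$ on this event. When $s=\sigma$, the matrix $Z^-$ is independent of $(F,Z^+)$, and the latter pair determines $U$ and $M$. Thus
$$GM^{-1}=H_V+D,\qquad D=\sqrt2\,s\,WM^{-1},\tag{4}$$
where, given $(F,Z^+)$, the real and imaginary parts of $W$ are independent standard Gaussian matrices. Replacing $G$ by $GM^{-1}$ does not change $T$. Since $|J|\ge r$, Assumption 2 gives w.h.p.
$$\omega\|W_J\|\le\sqrt\gamma/40.\tag{5}$$

For every block and each of its first two folds, we now condition on a value of $(F,Z^+)$ in the event of Lemma B.1, and on (5). The matrices $W$ of different blocks and folds remain independent.

**Lemma B.2.** *Let $T$ be computed from $H_V+D$, where $D$ is any complex matrix with $\|D_J\|\le\sqrt\gamma/20$. For $a\in\mathbb C^V$, set*
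$$b=T^\top a,\qquad g=H_J^\top b-H_V^\top a,\qquad w=\omega\big(\|a\|+\|H_V^\top a\|/\sqrt\gamma\big).$$

*(i) $\sqrt\gamma\,\|b\|\le1.2\,\|(H_V+D)^\top a\|\le1.3\,\|H_J^\top b\|$.*

*(ii) $g=D^\top a-\Omega(D_J)(H_V+D)^\top a$, where $\Omega$ is holomorphic and $C/\sqrt\gamma$-Lipschitz in spectral norm, $\Omega(0)=0$, and $\|\Omega\|\le0.06$.*

*(iii) If $D$ is given by (4) and conditioned on (5), then $\mathbb E\exp(\operatorname{Re}u^\top g)\le\exp(Cw^2\|u\|^2)$ for all fixed $a$ and $u\in\mathbb C^r$.*

*A martingale for each row.* Fix a node $j$. We maintain weights $x_{k,i}$ for $i\in V_k$, starting from unit weight at $(k(j),j)$. For $k=K,\dots,1$, let $a_k=(x_{k,i})_{i\in V_k}$, and define $b_k,g_k,w_k$ from $a_k$ as in Lemma B.2. If $k\ge2$, we then set the weights of block $k$ to zero and add $(b_k)_i$ to $x_{\pi(k,i),i}$ for each $i\in J_k$.

This update preserves $\sum x_{k,i}(P_k)_{i,:}$ and changes $\sum x_{k,i}h_i$ by $g_k$. Hence row $j$ of $P$ is $b_1^\top$, and
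$$H_{V_1}^\top a_1=h_j+\sum_{k\ge2}g_k,\qquad\widehat h_j:=H_{V_1}^\top b_1=h_j+\sum_{k\ge1}g_k.\tag{6}$$

The vector $a_k$ depends only on the blocks after $k$. Let $u_k\in\mathbb C^r$ have the same property. For a fixed set of blocks $\mathcal K$ and a deterministic $B>0$, the following hold w.h.p.:

- (a) If $\sum_{\mathcal K}\|u_k\|^2w_k^2\le B$, then $|\sum_{\mathcal K}u_k^\top g_k|\le C\sqrt{qB}$.
- (b) If $\sum_{\mathcal K}w_k^2\le B$, then $\|\sum_{\mathcal K}g_k\|\le C\sqrt{(r+q)B}$.
- (c) $\|g_k\|\le Cw_k\sqrt{r+q}$ for all $k$.
- (d) $\|D_k^\top a_k\|\le C\omega\sqrt{r+q}\,\|a_k\|\le\sqrt{\gamma_k}\,\|a_k\|/20$ for all $k$.

Indeed, applying Lemma B.2(iii) one block at a time gives
$$\mathbb E\exp\Big(\sum_{\mathcal K}\operatorname{Re}(z\,u_k^\top g_k)-C|z|^2\sum_{\mathcal K}\|u_k\|^2w_k^2\Big)\le1\qquad(z\in\mathbb C).$$
Markov's inequality gives (a). A $1/2$-net of the unit sphere of $\mathbb C^r$, of size at most $5^{2r}$, gives (b). The same argument conditional on $a_k$ gives (c). For (d), the vector $W^\top a_k$ is Gaussian given $a_k$ before conditioning on (5), and that conditioning at most doubles probabilities. The second inequality in (d) follows from Assumption 2.

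*From rows to entries.* Suppose that there are deterministic $B$ and $\Lambda\ge\ell$ such that w.h.p., for every node and both folds,
$$\sum_kw_k^2\le B,\qquad\|\widehat h_j\|^2\le\Lambda.\tag{7}$$
Let $b^\top$ be row $i$ of $P$ and $b'^\top$ be row $j$ of $P'$. Then
$$b^\top(S-\sigma^2I)b'-L^*_{ij}=(\widehat h_i-h_i)^\top\widehat h'_j+h_i^\top(\widehat h'_j-h_j)+b^\top(S-\Sigma^*_{V_1,V_1})b'.$$
By (6), (a) and the independence of the folds, the first two terms are at most $C\sqrt{q\Lambda B}$ in modulus. Lemma B.2(i) gives $\sigma^2\|b\|^2\le2\kappa\Lambda$, so $\|(\Sigma^*_{V_1,V_1})^{1/2}b\|^2\le C\Lambda$. The same holds for $b'$. Since $S$ is independent of $(b,b')$, Bernstein's inequality bounds the last term by $C\Lambda\sqrt{q/n}$. Therefore
$$\|\widetilde L-L^*\|_{\max}^2\le Cq\Lambda\,(B+\Lambda/n).\tag{8}$$
It remains to establish (7) in the two settings.

*Arbitrary patterns.* Let $k\ge2$. Lemma B.2(i), (d) and $\chi\ge1$ give $\|b_k\|\le1.26\chi\|a_k\|$. By Cauchy–Schwarz, step $k$ multiplies $\|x\|$ by at most $(1+1.26^2\chi^2)^{1/2}\le2\chi$.

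The sample size condition of Theorem 1 and (d) also give $\|D_k^\top a_k\|\le0.1\sqrt{\ell_k}\,\|a_k\|_1$. Consequently,
$$\|b_k\|_1\le\sqrt{|J_k|}\,\|b_k\|\le1.32\sqrt{|J_k|\ell_k/\gamma_k}\,\|a_k\|_1\le\tfrac34\xi\,\|a_k\|_1.$$
So step $k$ multiplies $\|x\|_1$ by at most $3\xi/4$.

For $k\ge2$ we have $w_k\le\omega\min\{(1+\chi)\|a_k\|,\,(1+\xi/2)\|a_k\|_1\}$. The two growth estimates thus give $w_k\le2\omega\beta^{K-k+1}$, and they also give $\|a_1\|\le\beta^{K-1}$. Since $\beta\ge3/2$,
$$\sum_{k\ge2}w_k^2\le C\beta^{2(K-1)}\sigma^2/n.$$
Now (6), (b) and the sample size condition give $\|H_{V_1}^\top a_1\|^2\le C\ell$. As $\nu_1\le\kappa$, the first part of (7) holds with $B=C(\ell+\beta^{2(K-1)}\sigma^2)/n$. A second use of (b) gives the other part with $\Lambda=C\ell$. Theorem 1 follows from (8).

*Trees.* Only the blocks on the path $k_1=k(j)$, $k_2=\pi(k_1)$, $\dots$, $1$ carry weight. Put $z_0=h_j$ and
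$$z_i=H_{J_{k_i}}^\top b_{k_i}=z_{i-1}+g_{k_i}.$$
At the first step, $w_{k_1}^2\le C(\sigma^2+\ell\nu_{k_1})/n$. By (1), $r\sigma^2/\ell\le|J_k|\nu_k$. Together with (c) and the hypotheses, this gives $\|z_1\|^2\le C\ell$.

For $i\ge2$, the vector $a_{k_i}$ is $b_{k_{i-1}}$ padded with zeros. Lemma B.2(i) then gives
$$w_{k_i}^2\le C(\nu_{k_{i-1}}+\nu_{k_i})\,\|z_{i-1}\|^2/n.\tag{9}$$
If some $z_{i-1}$ vanishes, so do all later terms. Otherwise, with $u_{k_i}=\bar z_{i-1}/\|z_{i-1}\|^2$,
$$\log\frac{\|z_i\|^2}{\|z_{i-1}\|^2}\le2\operatorname{Re}u_{k_i}^\top g_{k_i}+\frac{\|g_{k_i}\|^2}{\|z_{i-1}\|^2}.$$
Sum this inequality from the second step up to any later step, and put $t=r\rho/n$. By (9), (a) and (c), the sum is at most
$$C\sqrt{q\rho/n}+C(r+q)\rho/n\le C+Ct.$$
Thus $\|z_i\|^2\le C\ell e^{Ct}$ along the whole path. Using (9) again, (7) holds with $\Lambda=C\ell e^{Ct}$ and $B=C(\sigma^2+\ell\rho e^{Ct})/n$.

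By (8), the squared error is at most $Ce^{Ct}\ell(\ell+\sigma^2+\ell\rho)q/n$. This proves Theorem 2 when $t\le1$. When $t>1$, we have $\ell\rho>\ell n/r\ge\ell+\sigma^2$, so the theorem follows in that case too. ∎

**Proof of Theorem 3.** We use the following bound for (3).

**Lemma B.3.** *Under the hypotheses of Theorem 3, w.h.p. $|\widehat\sigma^2/\sigma^2-1|\le\epsilon:=C\sqrt{q/(nK)}$.*

Condition on such a value $s=\widehat\sigma$, which is independent of the first three folds. Put $v=\sigma^2+s^2$ and $\vartheta=(\sigma^2-s^2)/v$. Then
$$Z^-=\vartheta Z^++\sqrt{v(1-\vartheta^2)}\,\widetilde E,$$
where $\widetilde E$ is standard Gaussian and independent of $(F,Z^+)$. Take $W=\widetilde E^\top U+\mathrm iE''$ and define $D$ as in (4). Then $GM^{-1}=H_V+D+\Delta$, where
$$\Delta=\Big[\vartheta Z^{+\top}U+\big(\sqrt{v(1-\vartheta^2)}-\sqrt2s\big)\operatorname{Re}W\Big]M^{-1}.$$
The two scalar coefficients are $O(\epsilon)$ and $O(\epsilon\sigma)$. Since $p_k\le n$, w.h.p.
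$$\|\Delta\|\le C\epsilon\sigma\le C\omega\sqrt{q/K}\le\sqrt\gamma/40.$$
Hence Lemma B.2(i) and (ii) apply to $D+\Delta$.

Let $g_k^0$ be the increment computed from the actual $a_k$ but with $\Delta_k=0$. The proofs of (a)–(d) apply to $g_k^0$ and $D_k$. By Lemma B.2(ii) and (d),
$$\|g_k-g_k^0\|\le C\|\Delta_k\|\,w_k/\omega\le Cw_k\sqrt{q/K}.$$
By Cauchy–Schwarz, (a)–(c) therefore hold for $g_k$ as well. The bound on $\|\Delta_k\|$ also gives (d) for $D_k+\Delta_k$. The rest of the preceding proof is unchanged, except for one extra term in each entry:
$$|(s^2-\sigma^2)b^\top b'|\le C\epsilon\Lambda\le C\Lambda\sqrt{q/n}.$$
This term is absorbed in (8). ∎

**Proof of Theorem 4.** We use Fano's inequality in the following form. If $m'\ge16$ laws each have Kullback–Leibler divergence at most $\frac14\log m'$ from a common law, then every test among them has average error at least $1/2$.

*A family of models.* Put $r'=\lfloor(r-1)/2\rfloor$. Choose a coordinate vector $e_0$ and coordinate subspaces $\mathcal E_1,\mathcal E_2\cong\mathbb R^{r'}$ of $\mathbb R^r$, all mutually orthogonal. Let $\Phi\in\mathbb R^{m\times r}$ be a stack of $m/r$ orthogonal matrices. We require its rows to include $e_0$ and unit vectors $\phi_1,\dots,\phi_{m'}\in\mathcal E_2$ with pairwise inner products at most $1/2$, where $m'\ge16$ and $\log m'\ge c\log m$.

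Such a $\Phi$ exists. If $m\le r^2$, stack identity matrices and use the coordinate vectors of $\mathcal E_2$. Otherwise take a spherical packing of size $\min\{m/r-1,\lfloor e^{cr}\rfloor\}$, and complete each of its vectors, and $e_0$, to an orthogonal matrix.

For orthogonal matrices $R_1,\dots,R_K$, set $Q_0=I$, $Q_k=R_kQ_{k-1}$ and $H_{A_k}=\sqrt\ell\,\Phi Q_k$. This model lies in $\mathcal P$, and its covariance has the numbers $\ell\phi_i^\top Q_Ke_0$ among its entries. Suppose that under hypothesis $j$ the $\mathcal E_2$-component of $Q_Ke_0$ is $(\sin\delta)\phi_j$, where $0<\delta\le1$. Then any estimate with error below $\ell\sin(\delta)/4$ identifies $j$.

After rotating its factors by $Q_{k-1}$, the data matrix of block $k$ is $\sqrt\ell\,[F_k\Phi^\top,\ F_kR_k^\top\Phi^\top]$ plus noise. It can be simulated from
$$\mathcal D_k=(F_k,Y_k),\qquad Y_k=\nu^{-1/2}F_kR_k^\top+G_k,$$
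where $F_k$ and $G_k$ are independent $n\times r$ standard Gaussian matrices. Indeed, $\Psi=\sqrt{r/m}\,\Phi$ has orthonormal columns, and the second half of the data has the law of $\sigma Y_k\Psi^\top+\sigma E(I-\Psi\Psi^\top)$ with $E$ standard Gaussian. We may therefore work with $\mathcal D=(\mathcal D_1,\dots,\mathcal D_K)$.

If $R_k$ is a planar rotation by angle $\theta$, the divergence of $\mathcal D_k$ from its law under $R_k=I$ is
$$n\|R_k-I\|_F^2/(2\nu)\le n\theta^2/\nu.\tag{10}$$
Put $t=Kr\nu/n$. It suffices to prove the bound separately for each of the two summands under the square root.

*The noise term.* Take all $R_k=I$. Under hypothesis $j\in A_0$, multiply $h_j$ by $1-\delta$, where $\delta\le1/4$. The model stays in $\mathcal P$. The entry $\Sigma^*_{jj}$ drops by at least $\delta\ell$, and the other diagonal entries are unchanged. Even with the factors revealed, the divergence from the unperturbed model is $n\ell\delta^2/(2\sigma^2)$. Fano's inequality applies with $\delta^2=c\min\{1,\sigma^2\log(m)/(n\ell)\}$.

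*The chain term for $t\le1$.* Under hypothesis $j$, let every $R_k$ rotate $e_0$ toward $\phi_j$ by the angle $\delta/K$. By (10), the total divergence is at most $n\delta^2/(K\nu)$. Take $\delta^2=c\min\{1,K\nu\log(m)/n\}$.

*The chain term for $t>1$.* We route $e_0$ through a hidden random direction and show that each block loses a fraction of the information about it. Below, $I(\cdot\,;\cdot)$ denotes mutual information.

**Lemma B.4.** *Let $u$ be uniform on the unit sphere of $\mathbb R^{r'}$, $r'\ge3$, and let $Z$ be any random element. Let $O$ be Haar distributed on $SO(r')$ and let $G$ be standard Gaussian. Suppose that $O$, $G$, a random element $F$, and the pair $(u,Z)$ are independent. Let $Y=f_F(O)+G$, where $f_F$ is $\Lambda_F$-Lipschitz in Frobenius norm. Then*
$$I(Ou;Z,F,Y)\le\frac{x}{1+x}\,I(u;Z),\qquad x=\frac{4\,\mathbb E\Lambda_F^2}{r'-2}.$$

Let $K'=\lfloor K/3\rfloor$. We draw the rotations in three independent stages.

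1. Draw $u$ uniformly from the unit sphere of $\mathcal E_1$. Each of the first $K'$ rotations turns $e_0$ toward $u$ by $\pi/(2K')$, so that $Q_{K'}e_0=u$. By (10), $I(u;\mathcal D_1,\dots,\mathcal D_{K'})\le Cn/(K\nu)=Cr/t$.

2. The next $K-2K'$ rotations are independent and Haar distributed on $SO(\mathcal E_1)$, and they fix $\mathcal E_1^\perp$. Since $n\ge r$, we have $\mathbb E\|F_k\|^2\le Cn$. Lemma B.4 thus applies at each step with $x\le Cn/(r\nu)$. As $r\nu\le n$, each step multiplies $I(Q_ke_0;\mathcal D_1,\dots,\mathcal D_k)$ by at most $e^{-cr\nu/n}$. Write $u_*=Q_{K-K'}e_0$.

3. Draw one Haar matrix $O\in SO(r')$. With $\theta=\delta/K'$, each of the last $K'$ rotations acts on $\mathcal E_1\oplus\mathcal E_2$ as
$$\begin{pmatrix}(\cos\theta)I&-(\sin\theta)O^\top\\(\sin\theta)O&(\cos\theta)I\end{pmatrix}$$
and fixes the orthogonal complement. The $\mathcal E_2$-component of $Q_Ke_0$ is then $(\sin\delta)z$, where $z=Ou_*$. Apply Lemma B.4 to these blocks jointly. Here $\Lambda_F^2\le2\theta^2\sum_k\|F_k\|^2/\nu$, with the sum over these blocks, so $x\le C\delta^2/t$.

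The three stages together give
$$I(z;\mathcal D)\le C\delta^2\,r\,t^{-2}e^{-ct}.\tag{11}$$

Let $\mathbb P_\phi$ be the law of $\mathcal D$ given $z=\phi$. It is obtained by drawing $O$ uniformly subject to $Ou_*=\phi$. Let $\bar{\mathbb P}$ be the unconditional law. For $\Upsilon\in SO(\mathcal E_2)$, extended by the identity, apply the map $(F_k,Y_k)\mapsto(F_k\Upsilon^\top,Y_k\Upsilon^\top)$ to the last $K'$ blocks. This bijection has the effect of replacing $O$ by $\Upsilon O$. It therefore sends $\mathbb P_\phi$ to $\mathbb P_{\Upsilon\phi}$ and preserves $\bar{\mathbb P}$. Hence the divergence of $\mathbb P_\phi$ from $\bar{\mathbb P}$ does not depend on $\phi$, and it equals $I(z;\mathcal D)$.

By (11) and $t>1$, Fano's inequality applies to $\mathbb P_{\phi_1},\dots,\mathbb P_{\phi_{m'}}$ with
$$\delta^2=c\min\{1,\ te^{ct}\log(m)/r\}.$$
Each of these laws is a mixture over $\mathcal P$, and $t/r=K\nu/n$. This completes the proof. ∎

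**Proof of Corollary 1.** Since $n\ge r\rho$, the exponential factor in Theorem 2 is bounded. The error of $\widetilde\Sigma$ is thus at most $\delta_*/2$. Projection onto the positive semidefinite cone in max norm at most doubles it. The result quoted before the corollary now applies. ∎

**Proof of Corollary 2.** Take $q=\log(Kp)$, so that $q\asymp\log p\asymp\log m$. Put $y=\log(1+\varepsilon^2r/q)$ and $n_\varepsilon=Kr\nu/y$. The hypotheses give $\nu\le1$, $m\nu\ge r$ and $K\nu\ge C(\sigma^2/\ell)\log r$. Since $y\le\min\{\log r,\,r/q\}$, we have $n_\varepsilon\ge Cm\nu$ and $n_\varepsilon\ge K\nu q$. As before, write $t=Kr\nu/n$.

If $n$ is a large multiple of $n_\varepsilon$, Theorem 2 applies with $\kappa=1$, and $t$ is a small multiple of $y$. The squared error divided by $\ell^2$ is at most
$$\frac qr\,Cte^{Ct}\le\frac qr\,(e^{2Ct}-1)\le\frac qr\,(e^y-1)=\varepsilon^2.$$

Now let $n=\lfloor c_1n_\varepsilon\rfloor$ for a small constant $c_1$. Then $n\ge2r$ if the constant in the lower bound on $K$ is large enough. Theorem 4 applies, and its lower bound on the same ratio is at least $\min\{c,\,(q/r)(e^{ct}-1)\}$. Since $t\ge y/c_1$, this exceeds $\varepsilon^2$. Smaller samples cannot do better. ∎

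### B.2 Proofs of Supporting Lemmas

**Proof of Lemma B.1.** Put $X^+=X+sE'$, $v=\sigma^2+s^2$ and $\lambda=\lambda_r(L^*_{V,V})$. Let $\theta=\lambda/(\lambda+v)$, so that $\theta\ge1/(1+3\kappa)$. The rows of $X^+$ have covariance $\Gamma=H_VH_V^\top+vI$. Gaussian regression gives
$$F=X^+\Gamma^{-1}H_V+\Xi,$$
where $\Xi$ is independent of $X^+$ and has independent centered Gaussian rows with covariance at most $I$.

By Assumptions 1 and 2, the following hold w.h.p.:

- $\|U^\top\Xi\|\le C\sqrt{r+q}$.
- $\|X^+y\|^2\ge(1-\theta/4)N\,y^\top\Gamma y$ for all $y$ in the column space of $H_V$.
- $\|Z^+\|^2\le v(\sqrt N+\sqrt{|V|}+C\sqrt q)^2\le N(v+\lambda/4)$.

For the last inequality, put $x=(\sqrt{|V|}+C\sqrt q)/\sqrt N$. Then $vx^2/\lambda\le C/C_0$ and $v/\lambda\le3\kappa$, so $v(2x+x^2)\le\lambda/4$.

For a unit vector $u$, put $y=\Gamma^{-1}H_Vu$. It lies in the column space of $H_V$ and satisfies $y^\top\Gamma y\ge\theta$ and $\|y\|^2\le y^\top\Gamma y/(\lambda+v)$. Since $FH_V^\top$ has rank $r$, we also have $\|(I-UU^\top)X^+\|\le\|Z^+\|$. Hence
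$$\|U^\top X^+y\|^2\ge\|X^+y\|^2-\|Z^+\|^2\|y\|^2\ge\frac\theta2\,N\,y^\top\Gamma y\ge\frac{\theta^2N}2.$$
It follows that $\|M^\top u\|\ge\theta\sqrt{N/2}-C\sqrt{r+q}\ge c\sqrt n$. ∎

**Proof of Lemma B.2.** Write $H_J=QR$, where $Q$ has real orthonormal columns and $\|R^{-1}\|=\gamma^{-1/2}$. Put $\widetilde Q=Q+D_JR^{-1}$. Then $\|\widetilde Q\|\le1.05$ and $\|\widetilde Q^\top\widetilde Q-I\|\le0.1025$. We have
$$b=\Pi\,(H_V+D)^\top a,\qquad\Pi=\widetilde Q(\widetilde Q^\top\widetilde Q)^{-1}R^{-\top},\qquad\|\Pi\|\le1.2/\sqrt\gamma.$$
The map $D_J\mapsto\Pi$ is holomorphic on a neighborhood of the ball $\|D_J\|\le\sqrt\gamma/20$. It is $C/\gamma$-Lipschitz on that ball, by the identity $A^{-1}-A'^{-1}=A^{-1}(A'-A)A'^{-1}$.

Let $\Omega=D_J^\top\Pi$. Since $(H_J+D_J)^\top\Pi=I$,
$$H_J^\top b=(I-\Omega)(H_V+D)^\top a,\qquad\|\Omega\|\le0.06.$$
This proves (i) and (ii).

For (iii), write
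$$g=f(W_J)+(I-\Omega)D_{V\setminus J}^\top a_{V\setminus J},\qquad f=D_J^\top a_J-\Omega\,(H_V^\top a+D_J^\top a_J).$$
Given $W_J$, the second term of $g$ is centered Gaussian, with variance at most $Cw^2$ in every direction. It remains to treat $f$.

The function $f$ is holomorphic with $f(0)=0$. The conditioned law of $W_J$ is invariant under multiplication by $e^{\mathrm i\varphi}$. The mean value property therefore gives
$$\mathbb Ef(W_J)=\mathbb E\,\frac1{2\pi}\int_0^{2\pi}f(e^{\mathrm i\varphi}W_J)\,d\varphi=0.$$
By (ii), $\operatorname{Re}u^\top f$ is $Cw\|u\|$-Lipschitz on the ball (5), in spectral norm and hence in Frobenius norm. Extend it to the whole space with the same Lipschitz constant. By Gaussian concentration, the extension is sub-Gaussian about its mean, at scale $Cw\|u\|$.

Conditioning on (5) at most doubles tail probabilities. Recentering at the conditional mean, which is zero, changes the scale by at most a constant factor. This gives the required moment generating function bound for $f$, and (iii) follows. ∎

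**Proof of Lemma B.3.** Rescale so that $\sigma=1$, fix a block, and put $\eta=1/(8\kappa)$. Since $n\ge C_0(p_k+q)$, the sample covariance of the fourth fold lies w.h.p. between $(1-\delta)\Sigma^*_{V,V}$ and $(1+\delta)\Sigma^*_{V,V}$, for a small constant $\delta$. Condition on that fold. The population covariance of the projected fifth fold has smallest eigenvalue exactly $1$. Its other eigenvalues are at least $\frac{1-\delta}{1+\delta}(1+1/\kappa)\ge1+4\eta$.

In its eigenbasis, write the projected data as $[Y,z]$, where $z\sim\mathcal N(0,I_N)$ is independent of $Y\in\mathbb R^{N\times r}$. Let $y_1\ge\dots\ge y_r$ be the eigenvalues of $Y^\top Y/N$. Let $z_1,\dots,z_N$ be the coordinates of $z$ in an orthonormal basis that starts with the left singular vectors of $Y$. With high probability, $y_r\ge1+3\eta$ and $l:=l_{r+1}\le\|z\|^2/N\le1+\eta$.

On the interval $[0,1+\eta]$, define
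$$\psi(x)=1-\frac1N\sum_{i\le r}\frac{y_i}{y_i-x},\qquad\zeta(x)=\frac1N\sum_{i\le N}(z_i^2-1)-\frac1N\sum_{i\le r}\frac{y_i(z_i^2-1)}{y_i-x}.$$
The Schur complement formula gives $l=\psi(l)+\zeta(l)$. Since $n\ge C_0r$, we have $\frac12\le\psi\le1$ and $-1\le\psi'\le0$. Thus $\psi$ has a unique fixed point $x_0$, which depends only on $Y$, and $|l-x_0|\le|\zeta(l)|$.

The coefficients $y_i/(y_i-x)$ and $y_i/(y_i-x)^2$ are bounded by $C$ and monotone in $i$. With high probability, $|\sum_{i\le j}(z_i^2-1)|\le C\sqrt{nq}$ for all $j\le r$ and for $j=N$. Summation by parts then gives
$$\sup_x\big(|\zeta(x)|+|\zeta'(x)|\big)\le C\sqrt{q/n}.$$
By the interlacing inequalities $l_i\ge y_i\ge l_{i+1}$,
$$0\le\sum_{i\le r}\frac{y_i}{y_i-l}-\sum_{i\le r}\frac{l_i}{l_i-l}\le\frac{y_r}{y_r-l}\le C.$$
Combining these bounds, we obtain
$$\widehat\sigma_k^2=\frac{l}{\psi(l)}+O(1/n)=1+\frac{\zeta(x_0)}{\psi(x_0)}+O(q/n).$$

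Now condition on $Y$ in every block. The average of $\zeta(x_0)/\psi(x_0)$ over the blocks is a sum of $NK$ independent centered $\chi^2_1$ variables, with coefficients at most $C/(NK)$ in absolute value. By Bernstein's inequality it is $O(\sqrt{q/(nK)})$ w.h.p. Finally, $q/n\le\sqrt{q/(nK)}$ because $n\ge Kq$. ∎

**Proof of Lemma B.4.** Say that a law $\mu$ has log-Sobolev constant at most $x$ if $\operatorname{Ent}_\mu(f^2)\le2x\,\mathbb E_\mu\|\nabla f\|^2$ for all locally Lipschitz $f$. We use two known results.

- Haar measure on $SO(r')$ has log-Sobolev constant at most $4/(r'-2)$ for the Frobenius metric (Meckes, 2019, Section 5.3). A $\Lambda$-Lipschitz map multiplies this constant by at most $\Lambda^2$.
- Let $\mu$ be a law on a Euclidean space with log-Sobolev constant at most $x$, and let $\mathsf N$ be the standard Gaussian law. Then $\mathrm{KL}(\mu'*\mathsf N\,\|\,\mu*\mathsf N)\le\frac x{1+x}\mathrm{KL}(\mu'\|\mu)$ for every law $\mu'$ (Klartag and Ordentlich, 2024, Theorem 1.6, upper bound).

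First fix $F$, and put $v=Ou$ and $x_F=4\Lambda_F^2/(r'-2)$. Since $u$ is uniform, $v$ is independent of $(O,Y)$. Since $O$ is Haar distributed, $v$ is also independent of $Z$. Therefore
$$I(v;Z,Y)=I(v;Z\mid Y)\le I(v,Y;Z)=I(Y;Z\mid v).$$
Given $v$, the matrix $O$ is still Haar distributed. Apply the second result with $\mu$ the law of $f_F(O)$ and $\mu'$ its conditional law given $(v,Z)$, and then average. This gives
$$I(Y;Z\mid v)\le\frac{x_F}{1+x_F}\,I(O;Z\mid v).$$
Moreover, $I(O;Z\mid v)\le I(O,v;Z)=I(O,u;Z)=I(u;Z)$. Averaging over $F$, which is independent of $v$, and using the concavity of $x/(1+x)$ completes the proof. ∎
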